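# Sharper Fairness Guarantees for Re-Optimization in a Volatile Marketplace

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a platform that allocates divisible, perishable goods online to budgeted customers with linear utilities. Supply follows a reflected Gaussian process with constant underlying mean, non-decreasing variance and arbitrary correlations. Bateni, Chen, Ciocan and Mirrokni showed that continuously re-solving the Eisenberg-Gale program attains a 0.64 fraction of the optimal expected proportional fairness when variance is concave in time. When variance grows at most like $t^k$, their bound is of order $(\ln k)/k$.

We strengthen both results for the same policy, against the clairvoyant optimum. For concave variance the ratio is at least 0.78, and its worst case is below 0.88. For $k$-th order growth it is at least $2.65/(4+\ln(1+k/2))$, and no forecast-free policy improves on this order as $k\to\infty$. When relative volatility is at most $\varepsilon$, the policy's worst-case loss is exactly $(1/4+o(1))\varepsilon^2$ as $\varepsilon\to0$.

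## 1 Introduction

An advertising platform must assign each impression as it arrives, without knowing what inventory will follow. If the inventory were known, a Fisher market equilibrium would spend all budgets and allocate the goods in a proportionally fair way [Eisenberg and Gale, 1959]. A natural online substitute is to recompute this equilibrium at every instant, treating the current arrival rates as permanent. We ask how much fairness this *re-optimization policy* loses.

**Re-optimization under volatile supply.** Bateni et al. [2018] analyzed the policy under reflected Gaussian supply. Ciocan and Farias [2012] had earlier studied re-optimization for revenue under a related model. Theorem 5 of Bateni et al. gives three fairness ratios: $0.64$ for concave variance, $\frac{1.3}{k}\ln(1+k/2)$ for variance growth of order $k$, and $1$ for zero variance. The journal version [Bateni et al., 2022] also reports the constant $0.64$. We know of no later improvement.

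**Other arrival models.** Under adversarial arrivals, logarithmic guarantees are known given predictions or restrictions on valuations [Azar et al., 2010, Banerjee et al., 2022, Huang et al., 2023]. Without such help, the loss can be linear in the number of customers [Banerjee et al., 2022]. Vanishing regret is possible for i.i.d. items, and for independent non-stationary items given a historical sample [Yang et al., 2026]. These results do not yield the bounds below, where supply can be strongly dependent over time and no samples are available.

### 1.1 Main Contributions

We keep the model and policy of Bateni et al. and improve each part of their theorem.

1. **A larger constant:** for concave variance, we raise $0.64$ to $0.78$. The policy's exact worst-case constant, which we do not determine, is below $0.88$.

2. **Optimal dependence on variance growth:** for growth of order $k$, we replace a bound of order $(\ln k)/k$ by one of order $1/\ln k$. This order is optimal among policies that are not told the law of the supply.

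3. **The exact low-volatility loss:** if every standard deviation is at most $\varepsilon$ times the corresponding mean, the policy's worst-case ratio is $1-\varepsilon^2/4+o(\varepsilon^2)$.

## 2 Model

We rescale the horizon to $[0,1]$. There are $I$ good types and $J$ customers. Customer $j$ has budget $B_{j,0}>0$ and utility $u_{ij}\ge0$ per unit of good $i$, positive for at least one $i$. Throughout, $Z$ is standard normal and $\gamma$ is Euler's constant. We use
$$\nu\triangleq\mathsf E|Z|=\sqrt{2/\pi},\qquad \mathsf E\ln|Z|=-(\gamma+\ln2)/2 .$$

**Resource dynamics.** Good $i$ arrives at rate $\Lambda_{i,t}$.

**Definition 1** *A process is in* GP *if $\Lambda_{i,t}=|\bar\Lambda_{i,t}|$, where $\bar\Lambda_{i,t}$ is a Gaussian process with continuous paths, mean $\lambda_i>0$ and non-decreasing variance $\sigma_{i,t}^2$.*

**Definition 2** *A process in* GP *is in* rGP *if each $\sigma^2_{i,t}$ is concave in $t$. It is in* GP$(k)$*, for $k>0$, if $\sigma_{i,t}^2\le(t/t')^k\sigma_{i,t'}^2$ for all $i$ and $0<t'\le t$.*

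Concavity makes $\sigma_{i,t}^2/t$ non-increasing, so $\mathrm{rGP}\subseteq\mathrm{GP}(1)$.

**Allocation and pricing policies.** A policy chooses adapted fractions $x_{ij,t}\ge0$ with $\sum_jx_{ij,t}\le1$, together with non-negative prices. A customer whose budget is exhausted receives nothing further. Customer $j$ collects utility $U_j=\int_0^1\sum_iu_{ij}\Lambda_{i,t}x_{ij,t}\,dt$.

We call a policy *forecast-free* if it uses only the utilities, the budgets, $k$, the means $\lambda_i$, the supply observed so far and its own randomness.

### 2.1 Fair Allocations

Let $w_j=B_{j,0}/\sum_lB_{l,0}$ and $F(\boldsymbol U)=\prod_jU_j^{w_j}$. The fairness of a policy $\pi$ is $\mathrm{FAIR}^\pi=\mathsf EF(\boldsymbol U^\pi)$. We write $\mathrm{FAIR}^*$ for its supremum over all policies, including those that know the law of the supply.

## 3 Benchmark: The Offline Problem

For a supply vector $\boldsymbol s$, define
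$$G(\boldsymbol s)=\max\Big\{F(\boldsymbol U):\ U_j=\sum_iu_{ij}s_ix_{ij},\ \sum_jx_{ij}\le1,\ x_{ij}\ge0\Big\}.\tag{1}$$
This is the exponentiated value of the Eisenberg-Gale program. With $S_i=\int_0^1\Lambda_{i,t}\,dt$, our benchmark is
$$\mathrm{OFF}\triangleq\mathsf EG(\boldsymbol S)\ \ge\ \mathrm{FAIR}^*.$$

Writing (1) in the variables $s_ix_{ij}$ shows that $G$ is non-decreasing, concave and homogeneous of degree one. It is also convex on a logarithmic scale. Operations on vectors below are coordinatewise.

**Lemma 3** *For positive vectors $\boldsymbol a,\boldsymbol b$ and $\theta\in[0,1]$, we have $G(\boldsymbol a^\theta\boldsymbol b^{1-\theta})\le G(\boldsymbol a)^\theta G(\boldsymbol b)^{1-\theta}$. For a positive random vector $\boldsymbol W$ with integrable logarithm, $\mathsf EG(\boldsymbol W)\ge G(e^{\mathsf E\ln\boldsymbol W})$.*

*Proof.* Let $(\boldsymbol x,\boldsymbol U)$ be optimal at $\boldsymbol s>0$. Put $b_{ij}=u_{ij}s_ix_{ij}/U_j$, so that $\sum_ib_{ij}=1$, and put $\alpha_i=\sum_jw_jb_{ij}$. At supply $\boldsymbol z$, the allocation $\boldsymbol x$ gives customer $j$ utility $U_j\sum_ib_{ij}z_i/s_i$. By the AM-GM inequality,
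$$\ln G(\boldsymbol z)\ge\ln G(\boldsymbol s)+\sum_i\alpha_i\ln(z_i/s_i).$$
Thus $\boldsymbol v\mapsto\ln G(e^{\boldsymbol v})$ has a supporting hyperplane everywhere and is convex. Both claims follow from Jensen's inequality. ∎

## 4 Re-Optimization Policy for the Online Problem

At time $t$, the policy $\pi^{re}$ implements the Fisher equilibrium for the remaining budgets and the supply $(1-t)\boldsymbol\Lambda_t$. Bateni et al. [2018, Theorem 4] show that it clears the market and leaves budgets $B_{j,t}=(1-t)B_{j,0}$.

Relative budgets therefore stay fixed, and the customers' utility rates $\boldsymbol y_t$ form the optimal utility vector of (1) at supply $\boldsymbol\Lambda_t$. This is the only property of the policy that we use. Almost surely, $\boldsymbol\Lambda_t$ and $\boldsymbol y_t$ are positive for almost every $t$. We abbreviate $\mathrm{FAIR}^{\pi^{re}}$ to $\mathrm{FAIR}^{re}$.

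### 4.1 Performance Analysis

**Theorem 4** *For all utilities and budgets:*

1. *If $\{\boldsymbol\Lambda_t\}\in\mathrm{GP}(1)$, and in particular if $\{\boldsymbol\Lambda_t\}\in\mathrm{rGP}$, then $\mathrm{FAIR}^{re}/\mathrm{OFF}\ge0.78$.*
2. *If $\{\boldsymbol\Lambda_t\}\in\mathrm{GP}(k)$, then*
$$\frac{\mathrm{FAIR}^{re}}{\mathrm{OFF}}\ge\frac{2.65}{4+\ln(1+k/2)}.$$
3. *If $\{\boldsymbol\Lambda_t\}\in\mathrm{GP}$ and $\sigma_{i,t}\le\varepsilon\lambda_i$ for all $i,t$, then $\mathrm{FAIR}^{re}/\mathrm{OFF}\ge1-\varepsilon^2/4-o(\varepsilon^2)$ as $\varepsilon\to0$, uniformly over instances.*

The following limits hold even against the smaller benchmark $\mathrm{FAIR}^*$.

**Theorem 5**

1. *Some* rGP *instance has $\mathrm{FAIR}^{re}/\mathrm{FAIR}^*<0.88$.*
2. *For all sufficiently large $k$ and every forecast-free policy $\pi$, some* GP$(k)$ *instance has $\mathrm{FAIR}^\pi/\mathrm{FAIR}^*\le200/\ln k$.*
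3. *As $\varepsilon\to0$, there are* rGP *instances with $\sigma_{i,t}=\varepsilon\lambda_i$ and $\mathrm{FAIR}^{re}/\mathrm{FAIR}^*\le1-\varepsilon^2/4+o(\varepsilon^2)$.*

Three comments put these bounds in context.

1. *Improvement for every $k$:* with $L=\ln(1+k/2)$, the earlier bound equals $0.65L/(e^L-1)\le0.65/(1+L/2)$. Ours equals $0.6625/(1+L/4)$.

2. *Robustness:* the guarantees do not depend on $I$, $J$ or the correlations. Parts 1 and 2 also allow any scale of volatility.

3. *The need for a random benchmark:* Part 1 would fail with the fluid bound $G(\mathsf E\boldsymbol S)$ in place of OFF. Give customers equal budgets, let each value only her own good, and take $\Lambda_{j,t}=|\lambda+Z_j|$ with independent standard normal $Z_j$. As $J\to\infty$ and $\lambda\to0$, even $\mathrm{OFF}/G(\mathsf E\boldsymbol S)$ tends to $e^{\mathsf E\ln|Z|}/\nu<0.665$.

### 4.2 Two Comparison Inequalities

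Fix a deterministic probability density $\kappa$ on $[0,1]$, positive almost everywhere. It enters only the analysis. Define the *effective supply*
$$H_i=\Big(\int_0^1\sqrt{\kappa_t\Lambda_{i,t}}\,dt\Big)^2.$$
The policy does at least as well as a clairvoyant platform holding this supply.

**Lemma 6** *Under $\pi^{re}$, $F(\boldsymbol U)\ge G(\boldsymbol H)$ almost surely.*

*Proof.* Fix a sample path. Let $\boldsymbol x$ be optimal in (1) at supply $\boldsymbol H$, with utilities $U_j'$, and put $v_{j,t}=\sum_iu_{ij}x_{ij}\Lambda_{i,t}$. First-order optimality of $\boldsymbol y_t$ gives $\sum_jw_jv_{j,t}/y_{j,t}\le1$. The triangle inequality in $\mathbb R^I$, followed by Cauchy-Schwarz, gives
$$U'_j=\sum_i\Big(\int\sqrt{\kappa_tu_{ij}x_{ij}\Lambda_{i,t}}\,dt\Big)^2\le\Big(\int\sqrt{\kappa_tv_{j,t}}\,dt\Big)^2\le U_j\int\kappa_t\frac{v_{j,t}}{y_{j,t}}\,dt.$$
Hence $\sum_jw_jU'_j/U_j\le1$, and AM-GM yields $F(\boldsymbol U')\le F(\boldsymbol U)$. ∎

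The last step is the standard certificate for Nash welfare; see Banerjee et al. [2022, Lemma 1].

We next compare $\mathsf EG(\boldsymbol H)$ with $\mathsf EG(\boldsymbol S)$ using only one-dimensional marginals. For an integer $q\ge1$, let $p=2q+1$ and $\theta=q/p$. For $x,\omega>0$, define
$$\psi(x,\omega)=\frac{(\theta x+(1-\theta)\omega)^p}{x^q},\qquad\varphi_q(x)=\min_{\omega>0}\big\{\psi(x,\omega)-1-(q+1)\ln\omega\big\}.$$

The minimizer is unique and continuous in $x$. The map $(a,x)\mapsto a^{q+1}/x^q$ is convex, and so is its $p/(q+1)$-th power. Hence $\psi$ is jointly convex and $\varphi_q$ is convex. AM-GM gives $\psi\ge\omega^{q+1}$, so the expression in braces is at least $\psi-1-\ln\psi\ge0$.

**Proposition 7** *For any constants $s_i>0$,*
$$\ln\frac{\mathrm{OFF}}{\mathrm{FAIR}^{re}}\le\frac1q\max_i\int_0^1\kappa_t\,\mathsf E\,\varphi_q\Big(\frac{\Lambda_{i,t}}{s_i\kappa_t}\Big)dt.$$

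The proof adds an auxiliary term and then removes it by AM-GM, as in the classical proof of the Kantorovich inequality.

*Proof.* Call the maximum $L$ and assume it is finite. Let $X_{i,t}=\Lambda_{i,t}/(s_i\kappa_t)$, let $\omega_{i,t}$ be the minimizer at $X_{i,t}$, and let $\psi_{i,t}=\psi(X_{i,t},\omega_{i,t})$. Put
$$a_i=\int\kappa_t\,\mathsf E\psi_{i,t}\,dt,\qquad b_i=\int\kappa_t\,\mathsf E\ln\omega_{i,t}\,dt.$$
The bound $\varphi_q(X_{i,t})\ge\psi_{i,t}-1-\ln\psi_{i,t}$ shows that $a_i$ is finite, and then so is $b_i$. Moreover,
$$\ln a_i-(q+1)b_i\le a_i-1-(q+1)b_i\le L.\tag{2}$$

Define $W_i=s_i\int\kappa_t\omega_{i,t}\,dt$ and $V_i=s_i(\int\kappa_t\psi_{i,t}\,dt)^{1/(q+1)}$. Since $2\theta+1/p=1$ and $(1-\theta)/(q+1)=1/p$, Hölder's inequality gives
$$\theta S_i+(1-\theta)W_i=s_i\int\kappa_tX_{i,t}^\theta\psi_{i,t}^{1/p}\,dt\le H_i^\theta V_i^{1-\theta}.$$
By concavity and monotonicity of $G$, and by Lemma 3,
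$$\theta G(\boldsymbol S)+(1-\theta)G(\boldsymbol W)\le G(\boldsymbol H)^\theta G(\boldsymbol V)^{1-\theta}.$$
Take expectations. Apply AM-GM on the left, and Hölder's inequality and Lemma 6 on the right:
$$\mathrm{OFF}^\theta\,(\mathsf EG(\boldsymbol W))^{1-\theta}\le(\mathrm{FAIR}^{re})^\theta\,(\mathsf EG(\boldsymbol V))^{1-\theta}.\tag{3}$$

Jensen's inequality gives $\mathsf EV_i\le s_ia_i^{1/(q+1)}$ and $\mathsf E\ln W_i\ge\ln s_i+b_i$. Using (2) and Lemma 3,
$$\mathsf EG(\boldsymbol V)\le G(\mathsf E\boldsymbol V)\le e^{L/(q+1)}G(e^{\mathsf E\ln\boldsymbol W})\le e^{L/(q+1)}\,\mathsf EG(\boldsymbol W).$$
Substituting into (3) yields $(\mathrm{OFF}/\mathrm{FAIR}^{re})^{q/p}\le e^{L/p}$. ∎

### 4.3 Proof of Theorem 4

Write $\mu_{i,t}=\mathsf E\Lambda_{i,t}$. Part (b) of the next lemma is an instance of the sign-change criterion of Karlin and Novikoff [1963].

**Lemma 8** *(a) In* GP$(k)$*, $\mu_{i,t'}\le\mu_{i,t}\le(t/t')^{k/2}\mu_{i,t'}$ for $0<t'\le t$.*

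*(b) In* GP*, $\mathsf E\varphi(\Lambda_{i,t}/\mu_{i,t})\le\mathsf E\varphi(|Z|/\nu)$ for every convex $\varphi$ on $(0,\infty)$.*

*Proof.* The function $\mathsf E|\lambda+\sigma Z|$ is even and convex in each argument, so it is non-decreasing in $\lambda,\sigma\ge0$. It is also homogeneous of degree one. This proves (a).

If $\sigma_{i,t}=0$, then (b) is Jensen's inequality. Otherwise let $f$ and $f_0$ be the densities of $\Lambda_{i,t}/\mu_{i,t}$ and $|Z|/\nu$. Their ratio has the form $ce^{-ax^2}\cosh(bx)$ with $b,c>0$. Its logarithm is strictly concave in $x^2$, because $\tanh(z)/z$ is decreasing. Thus $\{f\ge f_0\}$ is an interval.

Both densities have mass one and mean one, so $\int\ell\,(f-f_0)=0$ for every affine $\ell$. This rules out fewer than two sign changes, so the interval is $[x_1,x_2]$ with $0<x_1<x_2<\infty$. Let $\ell$ agree with $\varphi$ at $x_1$ and $x_2$. Then $(\varphi-\ell)(f-f_0)\le0$ everywhere, and integrating proves (b). ∎

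**Proof of Part 1.** We apply Proposition 7 with $q=2$ and $\kappa_t=\frac54t^{1/4}$. Fix a good and drop its index. Let $t_0=e^{-4/5}$. For a constant $C>0$ specified below, choose $s$ so that
$$\frac{\mu_t}{\nu s\kappa_t}=1.01\,Ce^{\xi_t}\qquad\text{with }\xi_{t_0}=0.$$
Lemma 8(a) gives
$$|\xi_t|\le\tfrac14|\ln(t/t_0)|=|Y_t-1|/5,\qquad Y_t=-\tfrac54\ln t.$$
When $t$ has density $\kappa$, the variable $Y_t$ is exponential with mean one.

By Lemma 8(b), $\mathsf E\varphi_2(\Lambda_t/(s\kappa_t))\le\mathsf E\varphi_2(1.01Ce^{\xi_t}|Z|)$. We bound the minimum defining $\varphi_2$ by its value at $\omega=C|Z|^{1/3}e^{-Z^2/9}$. Expand the fifth power and use
$$\mathsf E\big[|Z|^me^{-bZ^2}\big]=\frac{\Gamma(\frac{m+1}2)}{\sqrt{2\pi}}\Big(\frac2{1+2b}\Big)^{(m+1)/2}.$$
The result is
$$\mathsf E\varphi_2\Big(\frac{\Lambda_t}{s\kappa_t}\Big)\le\frac{C^3}{\sqrt{2\pi}}D(\xi_t)-1-3\ln C+\frac{\gamma+\ln2}2+\frac13,\tag{4}$$
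where $D(\xi)=\sum_{r=0}^5d_re^{(r-2)\xi}$ and
$$d_r=\binom5r\Big(\frac25\Big)^r\Big(\frac35\Big)^{5-r}1.01^{r-2}\,\Gamma\Big(\frac{r+1}3\Big)\Big(\frac{18}{19-2r}\Big)^{(r+1)/3}.$$
We also need the integrals
$$M_r\triangleq\int_0^1\kappa_te^{c|Y_t-1|}\,dt=\frac{e^c-e^{-1}}{1+c}+\frac{e^{-1}}{1-c},\qquad c=\frac{r-2}5.$$
To within $10^{-5}$, these closed forms take the following values.

| $r$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $d_r$ | 0.20056 | 0.36101 | 0.41472 | 0.32069 | 0.16071 | 0.04220 |
| $M_r$ | 0.76684 | 0.87013 | 1 | 1.17112 | 1.41595 | 1.82860 |

For $z\ge0$, the quantity $\sinh(jz)/j$ is non-decreasing in $j$. Hence
$$\begin{aligned}\tfrac12\big(D(z)-D(-z)\big)&=d_5\sinh3z-(d_0-d_4)\sinh2z-(d_1-d_3)\sinh z\\&\ge\big[3d_5-2(d_0-d_4)-(d_1-d_3)\big]\tfrac13\sinh3z\ \ge\ 0,\end{aligned}$$
since the bracket exceeds $0.006$. As $D$ is convex, it follows that $D(\xi_t)\le D(|Y_t-1|/5)$. Therefore
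$$\int_0^1\kappa_tD(\xi_t)\,dt\le K\triangleq\sum_rd_rM_r<1.5636.$$

Take $C^3=\sqrt{2\pi}/K$ and integrate (4) against $\kappa$. Proposition 7 gives
$$\Big(\frac{\mathrm{OFF}}{\mathrm{FAIR}^{re}}\Big)^2\le K\,\frac{e^{1/3+\gamma/2}}{\sqrt\pi}<1.5636\times1.0509<1.6433<0.78^{-2}.\qquad∎$$

For Part 2 we need a single density $\kappa$ that suits all admissible mean profiles.

**Lemma 9** *Let $n\ge1$. Define $g(z)=1$ on $[0,1]$ and $g(z)=1/(4z)$ on $(1,n]$. If $f:[0,n]\to(0,1]$ is non-increasing and $A=\int_0^nf\ge1$, then $\int_0^n\sqrt{gf}\ge\sqrt A$.*

*Proof.* Let $r=\sqrt{f(1)}$ and $\Delta=\int_0^1f-r^2$, so that $0\le\Delta\le1-r^2$. On $[0,1]$ we have $\sqrt f\ge r+(f-r^2)/(1+r)$. Thus $\int_0^1\sqrt f\ge r+\Delta/(1+r)$.

For $z\ge1$, put $Q(z)=r^2+\int_1^zf$. Monotonicity gives $Q(z)\ge zf(z)$, so $(\sqrt Q)'\le\sqrt{gf}$ almost everywhere. Hence $\int_1^n\sqrt{gf}\ge\sqrt{A-\Delta}-r$.

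The two bounds sum to $\Delta/(1+r)+\sqrt{A-\Delta}$. This is at least $\sqrt A$, because $\sqrt A+\sqrt{A-\Delta}\ge1+r$. ∎

**Proof of Part 2.** Take $n=1+k/2$ and
$$\kappa_t=\frac{n\,g(n(1-t))}{1+\frac14\ln n},$$
which integrates to one. By Lemma 8(a), $f(z)=\mu_{i,1-z/n}/\mu_{i,1}$ is non-increasing and $\int_0^nf\ge n\int_0^1t^{k/2}dt=1$. After a change of variables, Lemma 9 gives
$$h_i^2\ge\frac{4\,\mathsf ES_i}{4+\ln n},\qquad\text{where }h_i=\int_0^1\sqrt{\kappa_t\mu_{i,t}}\,dt.$$

Apply Jensen's inequality with the probability density $\sqrt{\kappa_t\mu_{i,t}}/h_i$, and then Lemma 8(b) with $\varphi=-\ln$:
$$\mathsf E\ln H_i\ge\ln h_i^2+\int_0^1\frac{\sqrt{\kappa_t\mu_{i,t}}}{h_i}\,\mathsf E\ln\frac{\Lambda_{i,t}}{\mu_{i,t}}\,dt\ge\ln(c_0h_i^2).$$
Here $c_0=e^{\mathsf E\ln|Z|}/\nu=\frac12\sqrt\pi\,e^{-\gamma/2}>0.664$. By Lemmas 6 and 3 and the concavity of $G$,
$$\mathrm{FAIR}^{re}\ge G(e^{\mathsf E\ln\boldsymbol H})\ge\frac{4c_0}{4+\ln n}\,G(\mathsf E\boldsymbol S)\ge\frac{2.65}{4+\ln n}\,\mathrm{OFF}.\qquad∎$$

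**Proof of Part 3.** Fix $q$, and apply Proposition 7 with $\kappa\equiv1$ and $s_i=\lambda_i$. The argument of $\varphi_q$ is distributed as $|1+\varepsilon'Z|$ for some $\varepsilon'\le\varepsilon$. For $|z|\le1/2$, the choice $\omega=1$ gives
$$\varphi_q(1+z)\le\frac{(1+\theta z)^p}{(1+z)^q}-1=\frac{q(1-\theta)}2z^2+O_q(|z|^3).$$
The choice $\omega=x^\theta$ gives $\varphi_q(x)=O_q(1+|\ln x|+x^{q+1})$ for all $x>0$. The Gaussian tail $|\varepsilon'Z|>1/2$ therefore contributes $o(\varepsilon^2)$, uniformly in $\varepsilon'\le\varepsilon$. It follows that
$$\ln\frac{\mathrm{OFF}}{\mathrm{FAIR}^{re}}\le\frac{q+1}{4q+2}\,\varepsilon^2+O_q(\varepsilon^3).$$
Let $\varepsilon\to0$ and then $q\to\infty$. ∎

## 5 Limits on Fairness Performance

This section proves Theorem 5. To bound $\mathrm{FAIR}^*$ from below we use static allocations, which are feasible at zero prices.

### 5.1 All Forecast-Free Policies

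We borrow geometrically growing values from the adversarial examples of Banerjee et al. [2022]. We average out randomness by concavity, as in Huang et al. [2023]. The new obstacle is that variance cannot decrease, so a good keeps arriving while the policy learns who needs it. In our instance, this information is revealed more slowly than the remaining supply shrinks.

**Proof of Part 2.** Let $n=\lfloor(\ln k)/2\rfloor$ and $\delta=1/(n(8n)^n)$. For large $k$ we have $n\ge3$ and $k\ge4^{n+1}\ln(1/\delta)$.

*The market.* There are $n$ customers with equal budgets. There is one good $(\ell,A)$ for each $\ell\in\{1,\dots,n\}$ and each non-empty set $A$ of customers. It is worth $(4n)^\ell$ per unit to members of $A$ and nothing to others. Put $t_\ell=1-4^{-\ell}$ for $\ell\le n$, and $t_{n+1}=1$.

*The supply law.* We choose the law at random. Independently for each customer $j$, draw $\tau_j$ uniformly from $\{1,\dots,n\}$. Place $j$ in $A_{\tau_j}$, in each $A_\ell$ with $\ell<\tau_j$ independently with probability $1/2$, and in no later set. Call the goods $(\ell,A_\ell)$ with $A_\ell\neq\emptyset$ *active*.

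Let $\bar\Lambda_{i,t}=\delta+\sigma_{i,t}Z$, with one common $Z$. Set $\sigma_{i,t}=\delta$, except that the active good $(\ell,A_\ell)$ has
$$\sigma_{i,t}=\min\{1,\delta(t/t_\ell)^{k/2}\}\qquad\text{for }t\ge t_\ell.$$
Each choice of the sets gives a process in GP$(k)$. Since $\ln(t/t_\ell)\ge t-t_\ell$, this standard deviation reaches one by time $t_\ell+4^{-n}/2$.

*The ratio for fixed sets.* Let $N_\ell=|\{j:\tau_j=\ell\}|$. Splitting the $\ell$-th active good equally among these $N_\ell$ customers, and using $\mathsf E|\delta+Z|\ge\nu$, gives
$$\mathrm{FAIR}^*\ge\frac\nu2\prod_j\big(n^{\tau_j}/N_{\tau_j}\big)^{1/n}.$$

Now fix a forecast-free policy $\pi$. For $t\ge t_\ell$, define
$$\bar x_{\ell j,t}=\frac1\nu\,\mathsf E\big[|Z|\,x_{(\ell,A_\ell)j,t}\big],\qquad z_j=4^{\tau_j}\int_{t_{\tau_j}}^1\bar x_{\tau_jj,t}\,dt.$$
The expectation is over $Z$ and the policy's randomness, and we set $\bar x_{\ell j,t}=0$ if $A_\ell$ is empty. Then $\sum_j\bar x_{\ell j,t}\le1$. For $t\in[t_r,t_{r+1})$, the number $\bar x_{\ell j,t}$ depends only on $A_1,\dots,A_r$.

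Every rate is at most $\delta(1+|Z|)$, plus $|Z|$ for an active good after its starting time. The first terms together give a customer expected utility at most $1+\nu\le3\nu$. Hence
$$\mathsf EU_j\le\nu\Big(n^{\tau_j}z_j+\sum_{\ell<\tau_j}n^\ell+3\Big)\le\nu n^{\tau_j}(z_j+5/n).$$
By concavity of $F$,
$$\frac{\mathrm{FAIR}^\pi}{\mathrm{FAIR}^*}\le R\triangleq2\prod_j\big[N_{\tau_j}(z_j+5/n)\big]^{1/n}.$$

*Averaging over the sets.* Expectations now refer to the choice of sets. Let $r=\ell+d\le n$ with $d\ge0$. The probability that $\tau_j=\ell$, given $A_1,\dots,A_r$, is zero unless $A_\ell$ is the last of these sets to contain $j$. In that case Bayes' rule gives the value
$$\frac{2^{-(\ell-1)}}{2^{-(\ell-1)}+(n-r)2^{-r}}=\frac{2^{d+1}}{2^{d+1}+n-r}\le\frac{2^{d+1}}{n-\ell+2}.$$
Since $t_{r+1}-t_r\le4^{-r}$,
$$\mathsf E\sum_{j:\tau_j=\ell}z_j\le\sum_{d\ge0}\frac{4^{-d}\,2^{d+1}}{n-\ell+2}=\frac4{n-\ell+2}.$$

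Put $c_j=n-\tau_j+2$. The last display and $\mathsf Ec_j\le n$ give $\mathsf E\frac1n\sum_jc_j(z_j+5/n)\le9$. Also $\mathsf EN_{\tau_j}\le2$ and $\mathsf E\ln c_j=\frac1n\ln(n+1)!\ge\ln(n/e)$. By Jensen's inequality,
$$\mathsf E\ln R\le\ln2+\ln2+\ln9-\ln(n/e).$$
Some choice of the sets therefore has $R\le36e/n$, which is at most $200/\ln k$ for large $k$. ∎

### 5.2 The Re-Optimization Policy

Both remaining examples have $I=J$, equal budgets and $u_{ij}\le u_{jj}=1$. Supply is $\Lambda_{j,t}=|\lambda+\sigma\langle\boldsymbol a_j,\boldsymbol g_t\rangle|$, where the $\boldsymbol a_j$ are unit vectors. The coordinates of $\boldsymbol g_t$ are independent, centered, stationary Ornstein-Uhlenbeck processes with covariance $e^{-\beta|t-t'|}$. This process is in rGP.

Write $\boldsymbol\Lambda$ and $\boldsymbol y$ for the supply and utility rates at one instant, and $\mu=\mathsf E\Lambda_j$. By AM-GM, $\mathrm{FAIR}^{re}\le\mathsf E\frac1J\sum_jy_j$. Giving each customer her own good shows that $\mathrm{FAIR}^*\ge\mathsf E\prod_jS_j^{1/J}$. As $\beta\to\infty$, the variance of $S_j$ vanishes, so $S_j\to\mu$ in probability. Fatou's lemma yields
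$$\limsup_{\beta\to\infty}\frac{\mathrm{FAIR}^{re}}{\mathrm{FAIR}^*}\le1-\frac{\mathsf E\mathcal L}\mu,\qquad\mathcal L\triangleq\frac1J\sum_j(\Lambda_j-y_j)\ge0.\tag{5}$$

With equal budgets, an allocation of all goods is optimal in (1) exactly when each good $i$ goes only to maximizers of $u_{ij}/y_j$.

**Proof of Part 1.** Take orthonormal $\boldsymbol a_j$, $\sigma=1$, and $u_{ij}=1/3$ for $i\ne j$. Given $\boldsymbol\Lambda$, choose $b>0$ such that
$$\sum_j(\Lambda_j-b)^+=\sum_j(b-3\Lambda_j)^+\triangleq\Delta.$$
Let customer $j$ keep $\min\{\Lambda_j,b\}$ of her own good and receive $(b-3\Lambda_j)^+$ units of the surplus. Her utility is $\Lambda_j$ clipped to $[b/3,b]$, so the optimality condition holds. Hence $\mathcal L=2\Delta/(3J)$.

The left sum is non-increasing in $b$ and the right sum is non-decreasing. Thus $\Delta$ is at least the smaller of the two sums at $b=1.06$. By the law of large numbers, letting $J\to\infty$ and then $\lambda\to0$,
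$$\liminf\mathsf E\mathcal L\ge\tfrac23\min\big\{\mathsf E(|Z|-1.06)^+,\ \mathsf E(1.06-3|Z|)^+\big\}.$$
These expectations are $0.1484\ldots$ and $0.1478\ldots$, and $\mu\to\nu<0.798$. For suitable $\lambda$ and $J$, the bound in (5) is below $0.878$. ∎

**Proof of Part 3.** Take $\lambda=1$ and $\sigma=\varepsilon$. Fix a dimension $n$, and choose points $\boldsymbol a_j$ on the unit sphere of $\mathbb R^n$ whose empirical distribution tends to the uniform one as $J\to\infty$. Set
$$d_{ij}=\tfrac12\sqrt n\,\|\boldsymbol a_i-\boldsymbol a_j\|,\qquad u_{ij}=e^{-\varepsilon d_{ij}}.$$
Fix $\boldsymbol g\ne0$, and put $X_j=\langle\boldsymbol a_j,\boldsymbol g\rangle$ and $h=\sqrt n/(2\|\boldsymbol g\|)$. For small $\varepsilon$ we have $\Lambda_j=1+\varepsilon X_j$.

*Equilibrium structure.* Customer $i$ receives some good $l$. The triangle inequality gives $u_{li}/y_i\ge u_{lj}/y_j\ge u_{li}u_{ij}/y_j$ for every $j$. Hence $\max_ju_{ij}/y_j=1/y_i$, and $f_j=\varepsilon^{-1}\ln y_j$ satisfies $|f_i-f_j|\le d_{ij}$.

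Put $m_{ij}=\Lambda_ix_{ij}/y_i$. If $m_{ij}>0$, then $y_j=u_{ij}y_i$. It follows that $\sum_im_{ij}=1$, while $\sum_jm_{ij}=\Lambda_i/y_i$. So for every vector $\boldsymbol v$,
$$\sum_i(\Lambda_i/y_i-1)v_i=\sum_{i,j}m_{ij}(v_i-v_j).\tag{6}$$
Taking $v_i\equiv1$ shows that $y_i\ge\Lambda_i$ for some $i$ and $y_i\le\Lambda_i$ for some $i$. Hence $|f_j|\le\sqrt n+2\|\boldsymbol g\|$ for all $j$ when $\varepsilon$ is small.

Now apply (6) with $\boldsymbol v=\boldsymbol y$ and with $\boldsymbol v=\boldsymbol X$. Since $d_{ij}\ge h(X_i-X_j)$,
$$\mathcal L=\frac{\varepsilon+O(\varepsilon^2)}J\sum_{i,j}m_{ij}d_{ij}\ge\frac{\varepsilon^2h}J\sum_i(X_i-f_i)X_i-O(\varepsilon^3).\tag{7}$$

*Passing to the sphere.* Extend $f$ to a $\frac12\sqrt n$-Lipschitz function on the sphere with the same bound. Such functions form a compact set in the uniform norm. The averages in (7) therefore converge to spherical integrals uniformly in $f$ as $J\to\infty$.

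Write $X(\boldsymbol a)=\langle\boldsymbol a,\boldsymbol g\rangle$, and let $\boldsymbol a'$ be the reflection of $\boldsymbol a$ across $\boldsymbol g^\perp$. Then $\|\boldsymbol a-\boldsymbol a'\|=2|X(\boldsymbol a)|/\|\boldsymbol g\|$. Under the uniform probability measure,
$$\int Xf=\frac12\int X(\boldsymbol a)\big(f(\boldsymbol a)-f(\boldsymbol a')\big)\le h\int X^2,\qquad\int X^2=\frac{\|\boldsymbol g\|^2}n.$$
Since $\mathcal L\ge0$, two applications of Fatou's lemma give
$$\liminf_{J\to\infty}\ \liminf_{\varepsilon\to0}\frac{\mathsf E\mathcal L}{\varepsilon^2}\ge\mathsf E\Big[h(1-h)\frac{\|\boldsymbol g\|^2}n\Big]=\frac{\mathsf E\|\boldsymbol g\|}{2\sqrt n}-\frac14.$$

The right side tends to $1/4$ as $n\to\infty$. Given $\eta>0$, we can thus fix $n$ and $J$ so that $\mathsf E\mathcal L/\mu>(1/4-\eta)\varepsilon^2$ for all small $\varepsilon$. For each such $\varepsilon$, taking $\beta$ large in (5) completes the proof. ∎

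## References

Yossi Azar, Niv Buchbinder, and Kamal Jain. How to allocate goods in an online market? In *ESA*, pages 51–62, 2010.

Siddhartha Banerjee, Vasilis Gkatzelis, Artur Gorokh, and Billy Jin. Online Nash social welfare maximization with predictions. In *SODA*, 2022. arXiv:2008.03564.

MohammadHossein Bateni, Yiwei Chen, Florin Ciocan, and Vahab Mirrokni. Fair resource allocation in a volatile marketplace. In *NIPS Workshop on Challenges and Opportunities for AI in Financial Services*, 2018.

MohammadHossein Bateni, Yiwei Chen, Dragos Florin Ciocan, and Vahab Mirrokni. Fair resource allocation in a volatile marketplace. *Operations Research*, 70(1):288–308, 2022.

Dragos Florin Ciocan and Vivek Farias. Model predictive control for dynamic resource allocation. *Mathematics of Operations Research*, 37(3):501–525, 2012.

Edmund Eisenberg and David Gale. Consensus of subjective probabilities: The pari-mutuel method. *The Annals of Mathematical Statistics*, 30(1):165–168, 1959.

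Zhiyi Huang, Minming Li, Xinkai Shu, and Tianze Wei. Online Nash welfare maximization without predictions. arXiv:2211.03077, 2023.

Samuel Karlin and Albert Novikoff. Generalized convex inequalities. *Pacific Journal of Mathematics*, 13(4):1251–1279, 1963.

Zongjun Yang, Rachitesh Kumar, and Christian Kroer. Online generalized-mean welfare maximization: Achieving near-optimal regret from samples. arXiv:2602.10469, 2026.
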